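\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}

\begin{document}

\title{A One-User Proof of the Weighted Median Guarantee for UAV Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
An unmanned aerial vehicle (UAV) at a fixed altitude must choose its position from the reports of selfish ground users who all want it nearby. Each user's cost is a public positive weight times the $\alpha$-th power of the distance to the UAV, where $\alpha\geq 2$. The main theorem of Xu, Duan and Li for this game says that the coordinate-wise weighted median is strategyproof with approximation ratio $2^{(3\alpha-4)/2}$. We prove the ratio by summing a three-line inequality about a single user. No user is paired, duplicated or split, and ties, real weights and altitude need no separate treatment. The proof gives the stronger ratio $2^{\alpha-1}$, which was recently obtained for unit weights and zero altitude by a matching argument. Changing one step shows that the original ratio $2^{(3\alpha-4)/2}$ holds in Euclidean space of every dimension.
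\end{abstract}}

\maketitle

\section{Introduction}\label{sec_intro}

\IEEEPARstart{A}{n} unmanned aerial vehicle (UAV) serving as a flying base station saves its users transmit power by hovering close to them. If it learns their locations from their own reports, each user may lie to pull it closer. Xu, Duan and Li \cite{xu} formulated this as the UAV placement game, in which a user's cost is a weight times the $\alpha$-th power of the distance to the UAV. Their main result \cite[Theorem 2]{xu} is that the weighted median, taken in each ground coordinate, is strategyproof and has approximation ratio $2^{(3\alpha-4)/2}$ for $\alpha\geq2$.

The shortest earlier arguments that we know for bounds of this kind match users on opposite sides of the median and then bound the cost of each pair \cite{fsy,chan,hastings}. A matching needs exact balance, so one must first deal with parity and with users who tie with the median. In the UAV game there are also unequal weights and an altitude to deal with.

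We avoid this preparation by treating each user alone. To see the idea, put two users of unit weight at $0$ and $2$ on a line, with zero altitude. The lower median is $0$ and the optimum is $1$. The users' costs at the median, divided by $2^{\alpha-1}$, are $0$ and $2$. These differ from their costs at the optimum by $-1$ and $+1$, and the two corrections cancel. We show that every profile admits such corrections as upper bounds. In each coordinate, a fixed amount is added for a user strictly on the optimum's side of the median, and subtracted for every other user. The second group carries at least half of the weight, so the total correction is at most zero.

This paper makes two contributions.

\begin{itemize}
\item \emph{A one-user proof for the UAV placement game:}
In Section \ref{sec_main}, we prove \cite[Theorem 2]{xu} for all positive real weights, all altitudes and all $\alpha\geq2$, with the smaller ratio $2^{\alpha-1}$. This constant is already known for unit weights and zero altitude \cite{chan,hastings}. Our contribution is the simpler proof.

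\item \emph{The original ratio in every dimension:}
In Section \ref{sec_ext}, we change one step and obtain the ratio $2^{(3\alpha-4)/2}$ for users in $\mathbb R^d$, for every $d$ and every $\alpha\geq2$. A matching of opposite orthants need not exist when $d\geq3$.
\end{itemize}

Section \ref{sec_model} fixes the model, Sections \ref{sec_main} and \ref{sec_ext} contain the proofs, and Section \ref{sec_end} concludes. The proofs do not rely on any cited result. The obnoxious, dual-preference and multi-UAV games of \cite{xu} are separate problems and are not treated here.

\subsection{Related work}

The strategyproofness of median rules is classical \cite{moulin}, and our proof of that part is the standard one. On a line with unit weights, Feigenbaum, Sethuraman and Ye \cite{fsy} proved the ratio $2^{\alpha-1}$ by pairing the $i$-th user from the left with the $i$-th user from the right.\footnote{The papers \cite{fsy,goel,chan,hastings} take the $\alpha$-th root of the social cost. We quote their ratios raised to the power $\alpha$.} The proof in \cite{xu} sets the altitude to zero, treats the weights as integers and separates the coordinates by two norm comparisons. It then uses this one-dimensional bound without proving it. Goel and Hann-Caruthers \cite{goel} derived the same planar ratio from \cite{fsy}, for unit weights and zero altitude, and conjectured that $2^{\alpha-1}$ is the true value.

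The closest works are those of Chan, Lin and Wang \cite[Lemma 3]{chan} and Hastings \cite[Section 5]{hastings}, who independently proved that conjecture by matching users in opposite quadrants. Our two elementary estimates, convexity and the inequality for a non-acute angle, also appear in their proofs and, on the line, in \cite{fsy}. We apply them to different triangles, each of which involves only one user.

The idea of recording the median through coordinate signs and bounding each user's contribution from those signs comes from Gravin and Jia \cite{gravin}. They used it for $\alpha=1$ in arbitrary dimension, and Hastings \cite{hastings} extended it to general exponents. These analyses solve a relaxed optimization program, and Hastings turns to pairs to get the exact planar ratio. Our proof can be read as an explicit one-user certificate for the planar program, with nothing left to optimize.

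\section{System Model and Problem Formulation}\label{sec_model}

We use the model of \cite{xu}. User $i\in N=\{1,\dots,n\}$ has a private ground location $(x_i,y_i)$ in a rectangle $I^2$ and a public real weight $w_i>0$. Write $p_i=(x_i,y_i,0)$ and $W=\sum_i w_i$. The UAV hovers at a point $u=(x,y,z_0)$, where $(x,y)\in I^2$ and the altitude $z_0\geq0$ is fixed. For a path-loss exponent $\alpha\geq2$, the cost of user $i$ is
\begin{align}
c_i(u)&=w_i\|p_i-u\|^\alpha\nonumber\\
&=w_i\big((x_i-x)^2+(y_i-y)^2+z_0^2\big)^{\alpha/2}.\label{eq_cost}
\end{align}
The social cost is $SC(u)=\sum_i c_i(u)$. A mechanism maps the reported locations to a UAV location.

\begin{definition}
A mechanism is strategyproof if, whatever the other users report, no false report gives a user a lower cost than the true report does.
\end{definition}

A mechanism has approximation ratio $\gamma$ if, on every profile, its output has social cost at most $\gamma\min_u SC(u)$. As in \cite{xu}, this is an upper bound, and $\gamma$ need not be the smallest such number.

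\section{UAV Placement Game for Weighted Users}\label{sec_main}

In this section, we state the mechanism, prove the theorem and compare the proof with the earlier ones.

\subsection{Analysis of the strategyproof mechanism}

The following is Mechanism 2 of \cite{xu}, written without sorting.

\begin{mechanism}\label{m_wmed}
Let $x_{wmed}$ be the smallest $x$ such that $\sum_{i:x_i\leq x}w_i\geq W/2$, and define $y_{wmed}$ in the same way. Place the UAV at $(x_{wmed},y_{wmed},z_0)$.
\end{mechanism}

By definition,
\begin{equation}\label{eq_median}
\sum_{i:x_i<x_{wmed}}w_i<\frac W2\leq\sum_{i:x_i\leq x_{wmed}}w_i,
\end{equation}
and likewise for $y$. In particular, the users strictly on any one side of a median weigh at most $W/2$. This is the only property that the approximation bound uses, and it is preserved when an axis is translated or reflected.

\begin{theorem}\label{t_main}
For all positive real weights, all $z_0\geq0$ and all $\alpha\geq2$, Mechanism \ref{m_wmed} is strategyproof and has approximation ratio $2^{\alpha-1}$. Since $\alpha-1\leq(3\alpha-4)/2$, it also has approximation ratio $2^{(3\alpha-4)/2}$.
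\end{theorem}

\begin{proof}
We begin with strategyproofness. If $x_i<x_{wmed}$, then user $i$ is already counted in the left sum of (\ref{eq_median}). A lie cannot increase that sum, so it cannot move the median left. If $x_i>x_{wmed}$, then user $i$ is not counted in the right sum. A lie cannot decrease that sum, so it cannot move the median right. Hence no lie brings the median closer to $x_i$, which is also clear when $x_i=x_{wmed}$. The same holds for $y$, so no lie lowers (\ref{eq_cost}).

We turn to the ratio. Translate and reflect the axes so that the mechanism's output is the origin and an optimal UAV location is $o=(a,b,0)$ with $a,b\geq0$. In the new coordinates, write $p_i=(x_i,y_i,-z_0)$. Let $s_i=1$ if $x_i>0$ and $s_i=-1$ otherwise, and define $t_i$ from $y_i$ in the same way. The median property gives
\begin{equation}\label{eq_signs}
\sum_i w_is_i\leq0,\qquad\sum_i w_it_i\leq0.
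\end{equation}
Assign to user $i$ the following corner of the rectangle spanned by the origin and $o$:
\[
q_i=\Big(\frac{1+s_i}{2}\,a,\ \frac{1+t_i}{2}\,b,\ 0\Big).
\]
Define $\lambda$ and $\mu$ by $\lambda+\mu=\|o\|^\alpha$ and $\lambda-\mu=a^\alpha-b^\alpha$. Both are nonnegative, since $|a^\alpha-b^\alpha|\leq\|o\|^\alpha$. Then
\begin{align}
2^{1-\alpha}\|p_i\|^\alpha
&\leq\|p_i-q_i\|^\alpha+\|q_i\|^\alpha\label{eq_one}\\
&\leq\|p_i-o\|^\alpha-\|o-q_i\|^\alpha+\|q_i\|^\alpha\label{eq_two}\\
&=\|p_i-o\|^\alpha+\lambda s_i+\mu t_i,\label{eq_three}
\end{align}
for the following reasons.

Line (\ref{eq_one}) is convexity of $\|\cdot\|^\alpha$ at the midpoint of $p_i-q_i$ and $q_i$.

For (\ref{eq_two}), note that
\[
(p_i-q_i)\cdot(o-q_i)=a\min\{x_i,0\}+b\min\{y_i,0\}\leq0.
\]
Thus $\|p_i-q_i\|^2+\|o-q_i\|^2\leq\|p_i-o\|^2$. The exponent $2$ can be replaced by $\alpha$, because $r\mapsto r^{\alpha/2}$ is increasing and superadditive on $[0,\infty)$.

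For $(s_i,t_i)=(1,1)$ and $(1,-1)$, line (\ref{eq_three}) is the definition of $\lambda+\mu$ and of $\lambda-\mu$, respectively. Reversing both signs exchanges $q_i$ with $o-q_i$, which gives the other two sign patterns.

Multiply (\ref{eq_one})--(\ref{eq_three}) by $w_i$ and sum over $i$. By (\ref{eq_signs}), we obtain $2^{1-\alpha}SC(0)\leq SC(o)$.
\end{proof}

The two-user profile in Section \ref{sec_intro}, which is the standard example from \cite{fsy}, has social cost $2^\alpha$ at the median and $2$ at the optimum. So the ratio $2^{\alpha-1}$ cannot be lowered when $z_0=0$.

Theorem \ref{t_main} also covers the median that ignores the weights \cite[Theorem 1]{xu}. Apply it with unit weights, and note that $SC(u)$ lies between $w_{min}\sum_i\|p_i-u\|^\alpha$ and $w_{max}\sum_i\|p_i-u\|^\alpha$, where $w_{min}$ and $w_{max}$ are the smallest and largest weights. That mechanism is therefore strategyproof with ratio $\frac{w_{max}}{w_{min}}2^{\alpha-1}$.

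\subsection{Comparison with the matching proof}

The proof in \cite{chan,hastings} takes four steps before it estimates any cost:
\begin{enumerate}
\item duplicate the profile if $n$ is odd;
\item distribute signs among the zero coordinates so that each axis bisects the users exactly;
\item count the four sign classes to show that opposite classes have equal size;
\item match the users of opposite classes.
\end{enumerate}
It can be adapted to the UAV game, but this takes two more steps. The matching must become fractional to allow real weights, and the altitude must be carried through the two-user inequality.

Our proof keeps the two elementary estimates and replaces these six steps by the corner $q_i$ and the identity (\ref{eq_three}). The saving comes from $\lambda,\mu\geq0$. It makes the inequalities (\ref{eq_signs}) sufficient, whereas a matching needs equalities, so parity and ties play no role. The weights are just the coefficients of the final sum. The altitude drops out because $o-q_i$ is horizontal.

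\section{Extension to Users in Any Dimension}\label{sec_ext}

Only (\ref{eq_three}) used the fact that the users lie in a plane. We now let the users and the UAV have locations in $\mathbb R^d$, with costs $w_i(\|p_i-u\|^2+z_0^2)^{\alpha/2}$. The case $d=3$ and $z_0=0$ describes users at different heights and a UAV that may choose its altitude. Replacing (\ref{eq_three}) by Jensen's inequality gives exactly the constant of \cite{xu}.

\begin{theorem}\label{t_dim}
For every $d\geq1$, all positive real weights, all $z_0\geq0$ and all $\alpha\geq2$, the coordinate-wise weighted median in $\mathbb R^d$ is strategyproof and has approximation ratio $2^{(3\alpha-4)/2}$.
\end{theorem}

\begin{proof}
The strategyproofness argument in Theorem \ref{t_main} applies to each coordinate.

For the ratio, scale the weights so that $W=1$. Put the median at the origin, and reflect the axes so that an optimal location $o$ has nonnegative coordinates. Append a last coordinate, equal to $-z_0$ for each user and to $0$ for each UAV location, so that the costs become $w_i\|p_i-u\|^\alpha$. Let $q_i$ agree with $o$ in the coordinates where $p_i$ is positive, and be zero elsewhere. Every term of $(p_i-q_i)\cdot(o-q_i)$ is nonpositive, so (\ref{eq_one}) and (\ref{eq_two}) hold as before.

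In each coordinate, the users with a positive entry weigh at most $1/2$. Summing over the coordinates gives
\[
\sum_i w_i\|q_i\|^2\leq\tfrac12\|o\|^2\leq\sum_i w_i\|o-q_i\|^2.
\]
Using $\|q_i\|\leq\|o\|$ on the left and Jensen's inequality on the right, we get
\begin{equation}\label{eq_jensen}
\sum_i w_i\|q_i\|^\alpha\leq\tfrac12\|o\|^\alpha\leq K\sum_i w_i\|o-q_i\|^\alpha,
\end{equation}
where $K=2^{\alpha/2-1}\geq1$. By (\ref{eq_one}), (\ref{eq_jensen}) and then (\ref{eq_two}),
\begin{align*}
2^{1-\alpha}SC(0)&\leq K\sum_i w_i\big(\|p_i-q_i\|^\alpha+\|o-q_i\|^\alpha\big)\\
&\leq K\,SC(o).
\end{align*}
Finally, $2^{\alpha-1}K=2^{(3\alpha-4)/2}$.
\end{proof}

The planar ratio $2^{\alpha-1}$ can already fail for $d=3$. Take $\alpha=6$, $z_0=0$ and users of unit weight at $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(2,2,2)$. The mechanism returns the origin, whose social cost is $1731$. The point $(1,1,1)$ has social cost $51$, and $1731>2^5\cdot51$.

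We do not claim that Theorem \ref{t_dim} is tight. Hastings \cite[Theorem 3]{hastings} obtains dimension-independent bounds for unit weights and $z_0=0$ by a longer analysis, and at $\alpha=4$, for example, that bound is $8$ where ours is $16$. An averaging step similar to ours appears in \cite[Proposition 2]{hastings}.

\section{Conclusions}\label{sec_end}

We proved the weighted median theorem of Xu, Duan and Li by comparing each user with one corner of the rectangle spanned by the median and the optimum. For $\alpha\geq2$, positive real weights and any fixed altitude, summing the resulting one-user inequality gives the ratio $2^{\alpha-1}$ for users in the plane, and hence their ratio $2^{(3\alpha-4)/2}$. The same corners show that their ratio holds in every dimension.

\end{document}
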